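# Consistency of shuffled quasi-Monte Carlo sequences for MCMC on general state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liao proposed to drive a Markov chain Monte Carlo sampler with quasi-Monte Carlo points taken in random order. Tribble and Owen proved that this is consistent on finite state spaces. Later extensions to continuous spaces place regularity and coupling or contraction conditions on the update function. We show that for suitably randomized points a mixing rate is enough. A shuffled Latin hypercube or stratified sample is consistent for every Harris ergodic sampler with a measurable update and mixing coefficients $\beta_k=o(1/k)$. This rate is sharp, because consistency fails for a sampler with $\beta_k=O(1/k)$. No low discrepancy point set allows a smaller exponent. Shuffled scrambled nets are consistent under a faster polynomial rate, and hence for all geometrically ergodic samplers.

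**AMS subject classifications:** Primary 65C40; secondary 60J05, 11K45.

**Keywords and phrases:** completely uniformly distributed, exchangeability, Harris chain, Latin hypercube, scrambled net.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) program turns a stream of uniform numbers into a sequence of states. With IID numbers, its validity depends only on the transition kernel. With more evenly spread numbers the output is no longer a Markov chain, and validity may also depend on how the transitions are computed. It would be useful to have balanced inputs that can be justified from the kernel alone.

Liao (1998) suggested taking $n$ quasi-Monte Carlo (QMC) points, shuffling them, and spending one on each transition. The method is simple and is still in use; see Du and He (2025). Tribble and Owen (2008) proved that the shuffled points are weakly completely uniformly distributed (WCUD). Building on Owen and Tribble (2005), they deduced consistency for Metropolis-Hastings sampling with Jordan measurable proposals on a finite state space. They left continuous spaces open, expecting that further regularity would be needed.

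The closest later work is Chen, Dick and Owen (2011). They prove consistency of completely uniformly distributed inputs on continuous spaces. They assume that certain functions of the iterated update are Riemann integrable, and that the update has a coupling region or is contractive on average. Chen (2011) gives further results under assumptions on the update. Dick and Rudolf (2014) and Dick, Rudolf and Zhu (2016) use mixing properties of the kernel to show that a good driving sequence exists for a given chain, but they do not identify the sequence.

We treat fewer driving sequences than Chen, Dick and Owen (2011), and in return ask only that the update be measurable. For shuffled Latin hypercube and stratified samples we find the exact threshold: the mixing rate $o(1/k)$ guarantees consistency and the rate $O(1/k)$ does not.

The obstacle is that the current state carries information about the points not yet used. An arbitrary update may amplify that information, and two chains given the same inputs need never approach one another. A direct change of measure is too costly, since the density of a Latin hypercube sample is exponentially large in $n$. We show that the randomness in the order of the points makes the chain forget its state.

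Section 2 fixes notation. Section 3 couples chains whose kernels are chosen at random from given pairs. Its key step, Lemma 2, adapts the entropy method of Avez (1974), in the quantitative form of Benjamini et al. (2015). Section 4 proves a general consistency result for exchangeable inputs, Theorem 1. Section 5 applies it to Latin hypercube and stratified samples in Theorem 2, our main result, and to scrambled points in Theorem 3. Theorem 4 treats unrandomized points under a continuity condition. Section 6 proves sharpness in Theorem 5, and Section 7 discusses what remains open.

We close with some related work. The principle that a state of limited capacity can know little about unread inputs is familiar from Nisan and Zuckerman (1996). Array-RQMC runs many chains in parallel, and Du et al. (2026) give fixed horizon rates for its Metropolis-Hastings version. Owen (2026) surveys randomized QMC, including its use in MCMC.

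## 2. Background

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $\pi(f)=\int f\,d\pi$. The dimension $s$ is fixed. Limits in $n$ are taken through any infinite set of sample sizes for which the construction at hand exists.

### 2.1. Markov chain Monte Carlo

A *sampler* on a standard Borel space $\Omega$ is a recursion
$$X_i=\phi(X_{i-1},u_i,w_i),\qquad i\ge1,$$
with $\phi$ measurable. The $u_i\in[0,1)^s$ are the driving points. The $w_i$ are optional IID variables, independent of the driving points. Taking $w_i$ to be an infinite stream of uniform numbers covers acceptance-rejection steps that fall back on IID numbers.

Let $P$ be the transition kernel for IID uniform $u_i$. The sampler is *Harris ergodic* if it has an invariant distribution $\pi$ with $\|P^k(x,\cdot)-\pi\|\to0$ for every $x$. For IID inputs, the ergodic theorem then holds from every starting point. Put
$$\beta_k=\int\|P^k(x,\cdot)-\pi\|\,\pi(dx).$$
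These are the absolute regularity coefficients of the stationary chain (Davydov, 1973). They decrease to zero. They do so geometrically when the chain is geometrically ergodic (Nummelin and Tuominen, 1982).

For each $n$ we have driving points $u_1,\dots,u_n$, whose dependence on $n$ we suppress. Write $\hat\pi_{n'}(f)=(1/n')\sum_{i=1}^{n'}f(X_i)$ for $n'\le n$.

**Definition 1.** *The sampler is consistent if $\hat\pi_n(f)\to\pi(f)$ in probability for every starting point $X_0=x_0$ and every bounded measurable $f$.*

We need a deviation bound of the kind studied by Berbee (1987). The proof is the usual blocking argument.

**Lemma 1.** *Let $V_i\in[0,1]$ be stationary, with absolute regularity coefficients $\tilde\beta_k=o(k^{-\theta})$ for some $\theta>0$. Then for each $\epsilon>0$,*
$$\Pr\Big(\Big|\frac1L\sum_{i=1}^LV_i-EV_1\Big|>\epsilon\Big)=o(L^{-\theta}).$$

*Proof.* Put $\eta=\min(\theta,1)/2$ and fix an integer $J$ with $\eta\epsilon J/3>\theta$. Cut the indices into $2J$ stretches of length $q=\lfloor L/(2J)\rfloor$, with fewer than $2J$ indices left over. Call a stretch bad if its average differs from $EV_1$ by more than $\epsilon/3$. The covariance at lag $k$ is at most $\tilde\beta_k$, so by Chebyshev's inequality a stretch is bad with probability $O(q^{-\eta})$.

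For large $L$, the event in the lemma forces at least $\epsilon J/3$ bad stretches among the odd ones or among the even ones. The joint law of either family is within $J\tilde\beta_q$ of the product of its marginals. The probability is therefore at most $2J\tilde\beta_q+O(q^{-\eta\epsilon J/3})$. □

### 2.2. Quasi-Monte Carlo

The star discrepancy $D_n^*$ of $n$ points is the supremum, over boxes $[0,z)$, of the absolute difference between the fraction of points in the box and its volume. For any axis parallel box that difference is at most $2^sD_n^*$. We use three randomized point sets.

A *stratified sample*, for $n$ a perfect $s$'th power, has one uniform point in each of $n$ congruent subcubes, independently.

A *Latin hypercube sample* has coordinates $(\tau_j(i)-U_{ij})/n$. Here $\tau_1,\dots,\tau_s$ are uniform permutations of $1,\dots,n$, the $U_{ij}$ are uniform on $(0,1)$, and all are independent.

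To *scramble* given points to depth $h\ge1$ in base $b$, regard the intervals $[ib^{-h},(i+1)b^{-h})$ as the leaves of a $b$-ary tree. Apply an independent uniform automorphism of this tree in each coordinate. Then replace all digits beyond the $h$'th by IID uniform digits. This is the nested uniform scrambling of Owen (1995) whenever the points occupy distinct leaves in each coordinate, as the first $2^h$ Sobol' points do.

To *shuffle* a point set is to list it in an independent uniform random order. After shuffling, all three constructions have the following property, provided that $b^h=n^{O(1)}$ in the third.

**Definition 2** (Jittered array). *The driving points form a jittered array if they are exchangeable and there is a partition of $[0,1)^s$ into $\Lambda=n^{O(1)}$ congruent boxes, called cells, such that, given their cells $c_1,\dots,c_n$, the points are independent and uniform in those cells.*

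Let $P_a$ be the kernel obtained when the driving point is uniform in cell $a$. Then
$$P=\frac1\Lambda\sum_aP_a.\tag{1}$$
Given the cells of a jittered array, $(X_i)$ is a Markov chain with kernels $P_{c_i}$.

## 3. Coupling in a random environment

Fix a Harris ergodic sampler and choose $\ell$ with $\beta_\ell\le1/100$. The set
$$C=\{x:\|P^\ell(x,\cdot)-\pi\|\le1/10\}$$
has $\pi(C)\ge9/10$.

Let $\rho(x,y)$ be a jointly measurable density of $P^\ell(x,\cdot)$ with respect to $P^\ell(x,\cdot)+\pi$. Put $W=\{(x,y):\rho(x,y)\le2/3\}$, with sections $W_x$. Then $P^\ell(x,\cdot)\le2\pi$ on $W_x$, and the reverse inequality holds on $W_x^c$. The latter gives $P^\ell(x,W_x^c)\le2\|P^\ell(x,\cdot)-\pi\|$. So the stationary chain satisfies
$$\Pr\big((X_0,X_\ell)\notin W\big)\le1/50.\tag{2}$$

By (1), $P_a\le\Lambda P$. If $R$ is a product of $\ell$ kernels, each a mixture of the $P_a$, it follows that
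$$R(x,A\cap W_x)\le2\Lambda^\ell\pi(A)\quad\text{for all $x$ and $A$}.\tag{3}$$
None of $\ell$, $C$ and $W$ depends on $n$.

An *environment* $e$ is a sequence of pairs of cells $e_t=(a_t,a_t')$. It defines kernels
$$K_t=\tfrac12(P_{a_t}+P_{a_t'}),\qquad K_{t:t'}=K_tK_{t+1}\cdots K_{t'}.$$
We call the environment IID if all its cells are independent and uniform.

**Lemma 2.** *Let $N=1+\lceil50\log(4\Lambda^\ell)\rceil$ and $r=N\ell$. In an IID environment,*
$$E\|K_{1:r}(x,\cdot)-K_{1:r}(y,\cdot)\|\le1/2\quad\text{for all }x,y\in C.$$

*Proof.* Say that two particles move *in opposition* if at each step $t$ a fair coin gives $P_{a_t}$ to one and $P_{a_t'}$ to the other, and they then move independently. Given the environment, each particle follows the kernels $K_t$. Averaged over the environment, they move as independent chains with kernel $P$. Their positions at time $t$ are independent of the later environment.

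Put
$$\Delta(t)=E\iint\|K_{1:t}(y,\cdot)-K_{1:t}(y',\cdot)\|\,\pi(dy)\,\pi(dy').$$
This is nonincreasing in $t$. We first show that $\Delta(r-\ell)\le0.26$.

Start $X_0\sim\pi$ independently of $e$, and run it with kernels $K_t$. Let $Z=X_r$ if $(X_{r-\ell},X_r)\in W$. Otherwise let $Z=\partial$, an extra state. For $0\le j<N$, let $H_j(x)$ be the law of $Z$ given $e$ and $X_{j\ell}=x$. It depends only on the environment after time $j\ell$. By (3),
$$H_j(x)\le4\Lambda^\ell\nu,\qquad\text{where }\nu=(\pi+\delta_\partial)/2.$$

Given $e$, the measures $\mu_j=H_j(X_{j\ell})$ form a martingale. Their relative entropies $\mathrm{KL}(\mu_j\mid\nu)$ lie in $[0,\log(4\Lambda^\ell)]$. The martingale property and Pinsker's inequality give
$$E\,\mathrm{KL}(\mu_{j+1}\mid\nu)-E\,\mathrm{KL}(\mu_j\mid\nu)=E\,\mathrm{KL}(\mu_{j+1}\mid\mu_j)\ge2E\|\mu_{j+1}-\mu_j\|^2.$$
Summing over $0\le j\le N-2$, we find a $j$ in this range with $E\|\mu_{j+1}-\mu_j\|\le1/10$.

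Start two particles at $X_{j\ell}$ at time $j\ell$. Move them in opposition for $\ell$ steps, to positions $Y$ and $Y'$. Comparing each with $\mu_j$ gives
$$E\|H_{j+1}(Y)-H_{j+1}(Y')\|\le0.2.$$
The pair $(Y,Y')$ is independent of $H_{j+1}$. Its law is $\int P^\ell(x,\cdot)\otimes P^\ell(x,\cdot)\,\pi(dx)$, which is within $2\beta_\ell\le0.02$ of $\pi\otimes\pi$. By (2), the distance between $H_{j+1}(y)$ and $K_{(j+1)\ell+1:r}(y,\cdot)$, averaged over $y\sim\pi$ and $e$, is at most $0.02$. Hence
$$\Delta(r-\ell)\le\Delta(r-(j+1)\ell)\le0.2+0.02+2(0.02)=0.26.$$

Now start two particles at $x,y\in C$ at time $0$, and move them in opposition for $\ell$ steps. Their positions have a law within $0.2$ of $\pi\otimes\pi$ and are independent of $K_{\ell+1:r}$. By convexity of the norm, the expectation in the lemma is at most $0.2+\Delta(r-\ell)<1/2$. □

**Lemma 3.** *For every environment $e=(e_1,\dots,e_L)$ there is a coupling of chains $X$ and $Y$ with kernels $K_t$, measurable in their starting points $x$ and $y$, with the following property. Let $F(x,y,e)$ be the probability that $X_L\ne Y_L$ while each chain is in $C$ for at least $3L/4$ of the times $1,\dots,L$. Then in an IID environment*
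$$EF(x,y,e)\le2^{1-L/(2r)}\quad\text{for all }x,y\in\Omega.$$

*Proof.* Suppose the paths have been built up to time $t$. If $X_t=Y_t$, continue them together. If they differ, both lie in $C$, and $t\le L-r$, make an *attempt*: couple $X_{t+r}$ and $Y_{t+r}$ maximally, and fill in the intermediate states from their conditional laws. In all other cases take one independent step. Each chain has the required law.

The construction up to the start $t$ of an attempt uses only $e_1,\dots,e_t$. By Lemma 2, each attempt therefore fails with conditional probability at most $1/2$ when we average over the later environment.

On the event defining $F$, both chains are in $C$ at $L/2-r$ or more times $t\le L-r$. Each such time lies in $[t_0,t_0+r)$ for an attempt begun at some $t_0$. So there were at least $L/(2r)-1$ attempts, and they all failed. □

## 4. Consistency of exchangeable sequences

The WCUD property concerns boxes in each fixed dimension. We use instead a property of small sets in one growing dimension.

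**Definition 3** (Diffuse array). *Let $\theta>0$. Let $L=L(n)$ be integers with $L=o(n)$ and $L\ge n^\kappa$ for some $\kappa>0$. A jittered array is $\theta$-diffuse with block length $L$ if, for all measurable $g_n:[0,1)^{4Ls}\to[0,1]$,*
$$\int g_n\to0\quad\text{implies}\quad Eg_n(u_1,\dots,u_{4L})\to0,\tag{4}$$
$$\int g_n=o(L^{-\theta})\quad\text{implies}\quad Eg_n(u_1,\dots,u_{4L})=o(L/n).\tag{5}$$

**Theorem 1.** *A Harris ergodic sampler with $\beta_k=o(k^{-\theta})$ is consistent when driven by a $\theta$-diffuse array.*

*If $n'\le n-2L$ and $n'/n\to1$, then also $\hat\pi_{n'}(f)\to\pi(f)$ in probability, from every starting point, in each of these cases:*

*(a) $\pi(|f|)<\infty$, and the joint density of $u_1,\dots,u_{4L}$ is bounded uniformly in $n$;*

*(b) $\pi(|f|^p)<\infty$ for all $p\ge1$, and $\beta_k$ decays faster than every power of $k$.*

*Proof.* Let $M=\lfloor n/L\rfloor$, and let $\mathbf X_j=(X_{(j-1)L+1},\dots,X_{jL})$ be the $j$'th block of states. Call a block *good* if at least $3L/4$ of its entries are in $C$ and it contains a pair $(X_{t-\ell},X_t)\in W$. Let $G_j$ be the event that $\mathbf X_j$ is good.

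Let $\mathbf Y_1,\mathbf Y_2$ be the first two blocks of the sampler driven by our array from an independent starting point with law $\pi$. With IID inputs, a block of this chain would fail to be good with probability $o(L^{-\theta})$. This is Lemma 1 applied to $1_C(X_i)$ and to $1_W(X_i,X_{i+\ell})$. By (5), $\mathbf Y_1$ fails to be good with probability $o(L/n)$.

We will show that
$$E\big[1_{G_j\cap G_{j+1}}\psi(\mathbf X_{j+2})\big]\le E\psi(\mathbf Y_2)+o(L/n),\tag{6}$$
uniformly in $1\le j\le M-3$ and in measurable $\psi:\Omega^L\to[0,1]$.

Fix $j$ and generate the cells in two stages. First draw $c'_1,\dots,c'_n$ from their joint law. Then, independently for $t=1,\dots,L$, exchange the entries in positions $jL+t$ and $(j+2)L+t$ with probability $1/2$. By exchangeability the result has the correct law.

Condition on $c'$ but not on the exchanges. Up to time $(j+2)L$ each exchange affects just one transition, so $X$ is a Markov chain up to that time. In block $j+1$ its kernels are the $K_t$ of the environment
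$$e_t=(c'_{jL+t},\,c'_{(j+2)L+t}).$$
Elsewhere they are the $P_{c'_i}$.

At time $jL$ start a second chain $Y$ from $\pi$, independently of $c'$ and of the path so far. Couple it to $X$ during block $j+1$ by Lemma 3. In block $j+2$ give both chains the kernels $P_{c'_i}$, keeping them together if they have met. By exchangeability the two blocks of $Y$ have the law of $(\mathbf Y_1,\mathbf Y_2)$.

Let $B$ be the event that $G_j$ and $G_{j+1}$ hold, the first block of $Y$ is good, and the chains differ at time $(j+1)L$. To prove (6) it is enough to show that $\Pr(B)=o(L/n)$.

Put $F(x,e)=\int F(x,y,e)\,\pi(dy)$. Then
$$\Pr(B\mid c')\le E[1_{G_j}F(X_{jL},e)\mid c'].$$
On $G_j$ there is a $t$ with $(j-1)L+\ell<t\le jL$ and $(X_{t-\ell},X_t)\in W$. Sum over such $t$, and use (3) and the Markov property at time $t$. This gives
$$\Pr(B\mid c')\le T:=\min\Big(1,\ 2\Lambda^\ell\sum_t\int F(x,e)\,(\pi P_{c'_{t+1}}\cdots P_{c'_{jL}})(dx)\Big).$$

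The variable $T$ depends only on the $4L$ entries of $c'$ in blocks $j,\dots,j+3$. It is the same function of those entries for every $j$. If they were IID uniform, then $e$ would be an IID environment independent of block $j$. By Lemma 3 the mean of $T$ would then be at most
$$2L\Lambda^\ell\,2^{1-L/(2r)}.$$
Since $\Lambda=n^{O(1)}$, $r=O(\log n)$ and $L\ge n^\kappa$, this is $o(L^{-\theta})$. Exchangeability and (5) now give $ET=o(L/n)$, which proves (6).

Let $f$ be bounded and $\epsilon>0$. Let $\psi$ indicate that a block either is not good or has an average of $f$ farther than $\epsilon$ from $\pi(f)$. Lemma 1 and (5) give $E\psi(\mathbf Y_2)=o(L/n)$. The ergodic theorem from $x_0$ and (4) give $E\psi(\mathbf X_1)+E\psi(\mathbf X_2)\to0$. If the first block with $\psi=1$ is block $j+2$, then $G_j$ and $G_{j+1}$ hold. So by (6),
$$\Pr\big(\psi(\mathbf X_j)=1\text{ for some }j\le M-1\big)\le o(1)+M\,o(L/n)\to0.\tag{7}$$
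Fewer than $2L=o(n)$ states lie beyond block $M-1$. This proves consistency.

For unbounded $f$, put $g=|f|1_{|f|>R}$. Since $\pi(g)\to0$ as $R\to\infty$, it suffices to show that $n^{-1}\sum_{i\le(M-1)L}g(X_i)$ tends to zero in probability when first $n\to\infty$ and then $R\to\infty$.

In case (a), let $\Gamma$ bound the density. The first two blocks are negligible, by the ergodic theorem and (4). Apply (6) to $\psi(\mathbf x)=\min(1,n^{-1}\sum_tg(x_t))$, for which $E\psi(\mathbf Y_2)\le\Gamma\pi(g)L/n$. Sum over $j$, and use (7) to remove the indicators. We obtain
$$E\min\Big(1,\ \frac1n\sum_{2L<i\le(M-1)L}g(X_i)\Big)\le\Gamma\pi(g)+o(1),$$
as required.

In case (b) we use the moment bound of Yokoyama (1980). It applies to a centered stationary sequence $V_i$ with strong mixing coefficients $\alpha_k$. If $p>2$, $\delta>0$, $E|V_1|^{p+\delta}<\infty$ and $\sum_k(k+1)^{p/2-1}\alpha_k^{\delta/(p+\delta)}<\infty$, then $E|V_1+\dots+V_L|^p=O(L^{p/2})$. Here $\alpha_k\le\beta_k$, so we may take any $p>\max(2,2\theta)$. Markov's inequality gives the conclusion of Lemma 1 for $g(X_i)$. Hence (7) holds with $g$ in place of $f$, which is enough. □

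**Remark 1.** The sampler whose state is its last $d$ inputs has $\beta_k=0$ for $k\ge d$. Thus Theorem 1, together with Lemma 1 of Tribble and Owen (2008), shows that every diffuse array is WCUD.

**Remark 2.** Consistency also holds when a transition consumes $m\ne s$ scalars from the concatenated points. Regard $m$ consecutive points as one input that drives $s$ transitions, and take the last $s$ states as the new state. The mixing rate is preserved, and the grouped array is $\theta$-diffuse with block length $\lfloor L/m\rfloor$.

## 5. Specific constructions

**Theorem 2.** *Let a Harris ergodic sampler with $\beta_k=o(1/k)$ be driven by a shuffled Latin hypercube sample or a shuffled stratified sample. Then it is consistent. Moreover, with $n'=n-2\lceil\sqrt n\rceil$,*
$$\hat\pi_{n'}(f)\to\pi(f)\quad\text{in probability}$$
*for every starting point and every $f$ with $\pi(|f|)<\infty$.*

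*Proof.* In both cases the joint density of $k$ driving points is at most
$$\Big(\frac{n^k}{n(n-1)\cdots(n-k+1)}\Big)^s\le\exp\Big(\frac{sk^2}{n-k}\Big).$$
For $L=\lceil\sqrt n\rceil$ and $k=4L$ this stays bounded as $n\to\infty$. Because $1/L\le L/n$, the array is $1$-diffuse. Apply Theorem 1. □

The hypothesis holds whenever $\sum_k\beta_k<\infty$, because $\beta_k$ is monotone. That is a standard condition for the central limit theorem for bounded functions in ordinary MCMC.

**Remark 3.** For unbounded $f$ one cannot in general take $n'=n$. Let $X_i=X_{i-1}+u_i \bmod 1$ in dimension $4$, with $X_0=0$, so that $\beta_1=0$. For a Latin hypercube sample with $n$ even, each coordinate of $\sum_iu_i$ has mean $n/2$ and variance $1/(12n)$. So $X_n$ is within $O_p(n^{-1/2})$ of $0$ on the torus. The function $f(x)=\mathrm{dist}(x,0)^{-3}$ is integrable, yet $f(X_n)/n\to\infty$ in probability.

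Scrambled points are more strongly dependent, and they need a shorter block length.

**Theorem 3.** *Fix $b\ge2$, $A>0$ and $0<\gamma\le1$. Take nonrandom point sets with $D_n^*\le n^{-\gamma}$ for large $n$. Scramble them in base $b$ to a depth $h$ with $b^h\le n^A$, and shuffle them. Put*
$$\theta_0=(2s+6)(1+As)\lceil2/\gamma\rceil/\gamma.$$
*Then every Harris ergodic sampler with $\beta_k=o(k^{-\theta_0})$ is consistent. If the sampler is geometrically ergodic, the last conclusion of Theorem 2 holds for every $f$ with moments of all orders.*

*Proof.* Let $\kappa=\gamma/(2s+6)$, $L=\lceil n^\kappa\rceil$ and $k=4L$. Reveal the first $k$ driving points in turn. At each step, disclose which original point was selected and which cell it was sent to.

At any stage, the automorphism in each coordinate is known on the subtree formed by the paths to the revealed leaves. It is uniform among automorphisms agreeing with this information. Group the leaves by their last ancestor in that subtree, counting a leaf as its own ancestor. Initially the subtree is just the root. There are at most $k(h+1)$ groups, each a union of at most $b$ intervals. Each group has a known image of the same length, and any given leaf in it is sent uniformly into that image.

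Call a product of groups, one from each coordinate, a *piece*. There are at most $(k(h+1))^s$ pieces. A piece of volume $v$ holds at most $n(v+(2b)^sn^{-\gamma})$ original points. Each of them is sent to a uniform choice among $\Lambda v$ cells.

Call the next step *exceptional* if the selected point lies in a piece with $v<kn^{-\gamma}$. Given the past, this has probability at most
$$\frac n{n-k}\,(k(h+1))^s\,(k+(2b)^s)\,n^{-\gamma}\le\frac{n^{-\gamma/2}}k$$
for large $n$, because $h=O(\log n)$ and $(s+2)\kappa<\gamma/2$. So the chance of $q$ or more exceptional steps is at most $n^{-q\gamma/2}$.

Given the past, the chance that the next step is not exceptional and produces a specified cell is at most
$$\frac1\Lambda\cdot\frac n{n-k}\Big(1+\frac{(2b)^s}k\Big).$$
The $k$'th power of the factor multiplying $1/\Lambda$ is bounded by a constant $\Gamma$. Thus a specified list of $k$ cells, together with a specified set of $i$ exceptional steps, has probability at most $\Gamma\Lambda^{i-k}$. Summing over sets of fewer than $q$ steps gives, for $0\le g\le1$,
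$$Eg(u_1,\dots,u_k)\le\Gamma q(k\Lambda)^{q-1}\int g+n^{-q\gamma/2}.$$

The choice $q=1$ proves (4). For (5), take $q=\lceil2/\gamma\rceil$. We have $k\Lambda\le n^{1+As}$ and $L^{-\theta_0}\le n^{-q(1+As)}$. The right side is then $O(1/n)=o(L/n)$ whenever $\int g=o(L^{-\theta_0})$. So the array is $\theta_0$-diffuse, and Theorem 1 applies. □

These theorems cannot hold for nonrandom points, even after a common random shift modulo $1$. Indeed, take $X_i=(u_{i-1},u_i)$. The difference of its components modulo $1$ stays in a fixed countable set for $i\ge2$, and that event is $\pi$-null. For nonrandom points, continuity can take the place of jitter. The proof follows the martingale argument of Breiman (1960).

**Theorem 4.** *Let $\Omega$ be a compact metric space and $X_i=\phi(X_{i-1},u_i)$. Suppose that for each $x$, the map $\phi$ is continuous at $(x,u)$ for almost every $u$. Suppose also that $\pi$ is the only invariant distribution. If the driving points are shuffled nonrandom points with $D_n^*\to0$, then $\hat\pi_n(f)\to\pi(f)$ in probability for every continuous $f$ and every starting point.*

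*Proof.* Let $g$ be continuous. If $x_n\to x$ and $\nu_n$ converges weakly to the uniform law, the continuous mapping theorem gives $\int g(\phi(x_n,u))\,\nu_n(du)\to Pg(x)$. So $Pg$ is continuous. By compactness, $\int g(\phi(x,u))\,\nu_n(du)\to Pg(x)$ uniformly in $x$.

Given the past, $u_i$ is drawn from the empirical law of the unused points. These are a simple random sample, so that law tends weakly to the uniform law in probability whenever $n-i\to\infty$. Hence
$$\frac1n\sum_{i=1}^nE\big|E(g(X_i)\mid u_1,\dots,u_{i-1})-Pg(X_{i-1})\big|\to0.$$
Averages of bounded martingale differences tend to zero in mean square. Therefore $\hat\pi_n(g-Pg)\to0$ in probability.

Put $f_N=N^{-1}\sum_{k<N}P^kf$. Then $f-f_N$ has the form $g-Pg$ with $g$ continuous. Also $f_N\to\pi(f)$ uniformly, because every weak limit point of measures $N^{-1}\sum_{k<N}P^k(x_N,\cdot)$ is invariant. The result follows. □

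For finite $\Omega$ and one point per transition, Theorem 4 gives Corollary 1 of Tribble and Owen (2008).

## 6. Sharpness of the mixing rate

Call a sampler on a countable space *regular* if it uses no $w_i$ and every set $\{u:\phi(x,u)=y\}$ is Jordan measurable. We construct regular samplers that occasionally test their inputs, and that stall when the inputs look too even. A *trial* is a stopping time $T_n\in\{1,\dots,n\}$ that observes successive inputs only through a finite partition of the cube into boxes.

**Lemma 4.** *Consider shuffled point sets and fix $\theta>0$. Suppose that for each large $n$ there are a box $S_n$ of volume $p_n$, a number $L_n\to\infty$ and a trial $T_n$, with these properties.*

*(a) The first side of $S_n$ is $[a_n,2a_n)$, where $0<a_n\to0$. The box always contains a point of the set. We mark one such point before shuffling.*

*(b) For IID inputs, $p_nE(T_n-k)_+\le\Gamma L_n^\theta/(L_n+k)^{2\theta}$ for all $k\ge0$, with $\Gamma$ constant.*

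*(c) Given that the marked point has position $i\le n/2$, the probability that the trial stops while reading $u_{i+1},\dots,u_n$ tends to zero uniformly in $i$.*

*Then some regular Harris ergodic sampler with $\beta_k=O(k^{-\theta})$ is not consistent.*

*Proof.* Pass to a subsequence along which the $S_n$ are disjoint, each $L_n$ is at least twice its predecessor, and $\sum_np_nET_n\le1/9$.

The sampler has a home state $0$. From there, an input in $S_n$ starts trial $n$, and any other input leaves it at $0$. During the trial, the state consists of $n$ and the observations made so far. When the trial stops, the state returns to $0$. This sampler is regular, since the $S_n$ accumulate only on a face of the cube.

With IID inputs, let $Z$ count the nonzero states between two successive visits to $0$. Then $EZ\le1/9$. The chain is irreducible, aperiodic and positive recurrent, with $\pi(0)=1/(1+EZ)\ge9/10$. Summing (b) separately over $L_n\ge k$ and $L_n<k$ gives
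$$E(Z-k)_+=O(k^{-\theta}),\qquad\text{and hence}\qquad\Pr(Z>k)=O(k^{-1-\theta}).$$

By coupling, $\beta_k$ is at most the chance that two independent stationary chains are never both at $0$ during times $1,\dots,k$. In that event one of them is away from $0$ at least half the time. Then either its initial excursion lasts at least $k/4$ steps, or $Z_1+\dots+Z_k\ge k/4$, where the $Z_i$ are the successive IID copies of $Z$. The first event has probability $O(k^{-\theta})$, because a stationary chain avoids $0$ at times $0,\dots,t$ with probability $\pi(0)E(Z-t)_+$.

For the second event, fix $\delta>0$. The chance that some $Z_i$ exceeds $y=\delta k$ is $O(k^{-\theta})$. The sum of the $Z_i1_{Z_i\le y}$ has mean at most $k/9$. Its variance is $v=O(k^{2-\eta})$, where $\eta=\min(\theta,1)/2$, since $EZ^{1+\eta}<\infty$. By Bennett's inequality it exceeds its mean by $x=k/8$ with probability at most $(ev/(xy))^{x/y}=O(k^{-\eta/(8\delta)})$. Taking $\delta$ small proves that $\beta_k=O(k^{-\theta})$.

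Suppose the sampler were consistent, and start it at $0$. The fraction of nonzero states would converge to $1-\pi(0)\le1/10$, in probability and in mean. Let $I$ be the position of the marked point. Given $I\ge i$ and the first $i-1$ inputs, $I=i$ has probability at least $1/n$. Therefore
$$\Pr(I\le n/2,\ X_{I-1}=0)\ge\frac1n\sum_{i\le n/2}\Big(\Pr(X_{i-1}=0)-\frac{i-1}n\Big)\ge\frac12-\frac1{10}-\frac18-o(1).$$
By (c), for large $n$ in the subsequence, at least half the states are nonzero with probability above $1/4$. This is a contradiction. □

**Theorem 5.** *In each case below there is a regular Harris ergodic sampler on a countable space, with $\beta_k=O(k^{-\theta})$, that is not consistent when driven by the shuffled points:*

*(i) Latin hypercube or stratified samples, with $\theta=1$;*

*(ii) any point sets, random or not, whose discrepancy is at most a nonrandom $d_n=n^{-1+o(1)}$, with any $\theta\in(0,1)$;*

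*(iii) nonrandom sets of $n=b^h$ points, with one first coordinate in each interval $[i/n,(i+1)/n)$, scrambled to depth $h$, with $s\ge2$ and $\theta=s-1$.*

*Proof.* (i) There are $n$ strata with one point each. They are the subcubes in a stratified sample, and the slabs defined by the first coordinate in a Latin hypercube sample. Choose a stratum $S_n$ as in (a), so that $p_n=1/n$.

We use the birthday test, which distinguishes sampling with and without replacement (Freedman, 1977). Stop the trial at the first repeated stratum, or at time $n$ if there is none. The shuffled points never repeat a stratum, so (c) holds. For IID inputs, $\Pr(T_n>t)\le\exp(-t(t-1)/(2n))$. Summing over $t\ge k$ gives
$$p_nE(T_n-k)_+\le\Gamma\sqrt n/(\sqrt n+k)^2.$$
This is (b) with $L_n=\sqrt n$.

In the other two cases the trial applies a test to its first $L_n\le n/2$ inputs. It sets $T_n=n$ if they pass and $T_n=L_n$ otherwise. Suppose that $p_nL_n^{1+\theta}$ is bounded and that IID inputs pass with probability at most $n^{-1-2\theta}$. Then
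$$p_nE(T_n-k)_+\le p_nL_n1_{k<L_n}+n^{-2\theta}1_{k<n},$$
which gives (b).

(ii) Take $S_n=[3d_n,6d_n)\times[0,1)^{s-1}$, which must contain a point. Choose $0<\epsilon<1/10$ with $(1+\theta)(1/2+\epsilon)<1$. Split the first coordinate into $J=\lceil n^{1-\epsilon}\rceil$ equal intervals. For a group of $q=\lceil n^{1/2+\epsilon}\rceil$ inputs, let $V$ count the pairs that share an interval. Call the group *even* if
$$V<\binom q2\Big(\frac1J-\frac1{2n}\Big).$$
For IID inputs, $V$ has mean $\binom q2/J$ and variance $O(n^{3\epsilon})$. The threshold lies below the mean by an amount of order $n^{2\epsilon}$. So a group is even with probability $o(1)$.

Now condition on the point set, the marked point and its position. Each later group is a simple random sample of the $n-1$ unmarked points. Their counts in the intervals satisfy $|n_j-(n-1)/J|\le2nd_n+1=n^{o(1)}$, so the squared deviations sum to $o(n)$. A given pair therefore shares an interval with probability
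$$\alpha=\frac{\sum_jn_j(n_j-1)}{(n-1)(n-2)}=\frac1J-\frac{1+o(1)}n.$$
Two overlapping pairs both do so with probability $O(J^{-2})$. Two disjoint pairs both do so with probability at most $\alpha^2(n-1)(n-2)/((n-3)(n-4))$. Hence
$$\mathrm{Var}(V)=O\Big(\frac{q^2}J+\frac{q^3}{J^2}+\frac{q^4}{nJ^2}\Big)=O(n^{3\epsilon}),$$
and a group is even with probability $1-o(1)$.

The test reads $R=\lceil3\log_2n\rceil$ groups and is passed if at least half are even. Markov's inequality gives (c). For large $n$, IID inputs pass with probability at most $2^R16^{-R/2}\le n^{-3}$. Finally $L_n=Rq$ satisfies $p_nL_n^{1+\theta}\to0$.

(iii) Take $S_n=[1/n,2/n)\times[0,1)^{s-1}$. Let $L=L_n$ be the least power of $b$ with $L^s\ge2n(b!)^s$. Then $p_nL^s$ is bounded. The test records which cubes of side $1/L$ contain its $L$ inputs. It is passed if that list can arise from the scrambled set, so (c) holds.

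Such a list is determined by $L$ original points and by $s$ automorphisms of a tree with $L$ leaves. There are thus at most $n^L(b!)^{sL}$ of them, among $L^{sL}$ lists in all. IID inputs pass with probability at most $2^{-L}$, which is small enough. □

The arrays in (i) are WCUD by Remark 1. So Theorem 2 of Tribble and Owen (2008), which derives consistency from the WCUD property, does not extend to all regular samplers on countable spaces.

## 7. Discussion

For shuffled Latin hypercube, stratified and scrambled points, consistency can be read from a mixing rate of the ordinary chain. Existing convergence results can therefore be used without examining the update function.

For example, Roy and Hobert (2007) show that the Albert and Chib sampler for probit regression with a flat prior is geometrically ergodic whenever the posterior is proper. This is the sampler in the numerical study of Tribble and Owen (2008). Theorem 2 shows that it estimates posterior means consistently from a shuffled Latin hypercube sample, once the last $2\lceil\sqrt n\rceil$ states are dropped. Their experiments used rotated lattices, which Theorems 2 and 3 do not cover.

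Three questions remain. For scrambled nets we have not found the critical exponent: Theorems 3 and 5 leave a gap between $s-1$ and $\theta_0$. The samplers in Section 6 are not reversible, so a weaker rate might suffice for reversible chains. Finally, our results concern consistency, and they do not measure the variance reduction that shuffling achieves.

## References

Avez, A. (1974). Théorème de Choquet-Deny pour les groupes à croissance non exponentielle. *C. R. Acad. Sci. Paris Sér. A* 279.

Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2332–2373.

Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields* 74, 255–270.

Breiman, L. (1960). The strong law of large numbers for a class of Markov chains. *Ann. Math. Statist.* 31, 801–803.

Chen, S. (2011). *Consistency and convergence rate of Markov chain quasi Monte Carlo with examples.* PhD thesis, Stanford University.

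Chen, S., Dick, J. and Owen, A. B. (2011). Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. *Ann. Statist.* 39, 673–701.

Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* 18, 312–328.

Dick, J. and Rudolf, D. (2014). Discrepancy estimates for variance bounding Markov chain quasi-Monte Carlo. *Electron. J. Probab.* 19, no. 105.

Dick, J., Rudolf, D. and Zhu, H. (2016). Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. *Ann. Appl. Probab.* 26, 3178–3205.

Du, J., Dick, J., Pan, Z. and Zhu, H. (2026). Fixed-horizon error rates for Array-RQMC Metropolis-Hastings. arXiv:2610.36431.

Du, J. and He, Z. (2025). Unbiased Markov chain quasi-Monte Carlo for Gibbs samplers. *SIAM/ASA J. Uncertain. Quantif.* 13, 1174–1199.

Freedman, D. (1977). A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* 72, 681.

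Liao, J. G. (1998). Variance reduction in Gibbs sampler using quasi random numbers. *J. Comput. Graph. Statist.* 7, 253–266.

Nisan, N. and Zuckerman, D. (1996). Randomness is linear in space. *J. Comput. System Sci.* 52, 43–52.

Nummelin, E. and Tuominen, P. (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. *Stochastic Process. Appl.* 12, 187–202.

Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299–317. Springer.

Owen, A. B. (2026). Randomized quasi-Monte Carlo integration. arXiv:2608.17143.

Owen, A. B. and Tribble, S. D. (2005). A quasi-Monte Carlo Metropolis algorithm. *Proc. Natl. Acad. Sci. USA* 102, 8844–8849.

Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. *J. R. Stat. Soc. Ser. B* 69, 607–623.

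Tribble, S. D. and Owen, A. B. (2008). Construction of weakly CUD sequences for MCMC sampling. *Electron. J. Stat.* 2, 634–660.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* 52, 45–57.
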